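# A POLYNOMIAL DIMENSION BARRIER IN APPROXIMATELY SPARSE VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparsity condition of Wei, Huang, and Li (2011) allows any number of small coefficient functions, provided their $L_2$ norms sum to at most $\eta$. We determine the cost of this allowance when there are $N$ observations, $p$ covariates, and each coefficient has a bounded $\alpha$th derivative. For every fixed design and $0<\eta\le1$, uniformly consistent estimation is impossible, even without noise, once $p\ge 8N^{\alpha+1}\eta^{-2\alpha}$. Among designs whose distinct visit times are mildly separated, the exact threshold is $p\asymp N^{\alpha+1/2}\eta^{-2\alpha}$, in the range $N=o(p)$, $\log p=o(N)$. For independent sign covariates, regular schedules, and Gaussian errors, we find the minimax risk up to constants, under a sample size condition and as long as the risk is bounded. Given the design, it contains a term that is polynomial in $p$. Averaged over the design, it depends on $p$ only through $\log p$. For weakly correlated sign covariates and a fixed number of important variables, a polynomial term survives the averaging. A suitably tuned group Lasso attains all three rates.

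*Key words and phrases:* Aliasing, approximate sparsity, fixed design, group Lasso, high-dimensional data, minimax lower bound.

## 1. Introduction

Suppose that $n$ subjects are followed over the time interval $[0,1]$, with responses

$$y_i(t_{ij})=\sum_{k=1}^p x_{ik}(t_{ij})\beta_k(t_{ij})+\epsilon_i(t_{ij}),\qquad i\le n,\ j\le n_i. \tag{1.1}$$

The number $p$ of covariates is much larger than $N=\sum_i n_i$, and each $\beta_k$ is smooth. It is seldom believable that most effects are exactly zero. Wei, Huang, and Li (2011) therefore assumed only that

$$\sum_{k\notin A}\|\beta_k\|_2\le\eta\quad\text{for some set }A\text{ with }|A|\le q. \tag{1.2}$$

They took $\eta$ no larger than the spline approximation error and placed a sparse Riesz condition on the realized design. They then stated that the group Lasso is consistent when $\log p$ grows as a power of $N$. We ask how large $p$ and $\eta$ can be for any procedure.

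Earlier work points to a logarithmic dependence on $p$. This is the case for approximately sparse linear regression with a fixed design (Zhang and Huang (2008); Raskutti, Wainwright, and Yu (2011)). It is also the case for exactly sparse varying coefficient models; see Klopp and Pensky (2015) for minimax theory and Law and Ritov (2021) for repeated measurements. The closest results on approximate sparsity concern additive models. Yuan and Zhou (2016) found random design minimax rates when the smoothness norms of the components lie in an $\ell_r$ ball. Tan and Zhang (2019) separated sparsity from smoothness, but the sum of the smoothness seminorms enters their upper bounds. Under (1.2) that sum can be of order $p$. We know of no minimax theory for this situation.

It is known that guarantees holding for all signals at once can cost more than guarantees for each signal separately. See Cohen, Dahmen, and DeVore (2009) for instance optimality, and Chen et al. (2026) for sup-norm recovery. Point evaluations can also be much less informative than general linear measurements (Hinrichs, Novak, and Vybíral (2008)). Both phenomena are related to what happens here.

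We show that (1.2) has a cost that is polynomial in $p$. To see why, suppose the covariates are signs and the $N$ times are distinct and equally spaced. Let $\beta_k$ equal $x_{i1}x_{ik}/p$ at each observation. Then the $p$ tiny effects add up exactly to a unit effect of the first covariate. For large $p$ these values can be interpolated smoothly by narrow bumps, so the $L_2$ norms have a small sum. We prove that no choice of covariates and times prevents this, and we find the exact size of the effect for two families of random covariates.

Section 2 defines the estimator and the risks. Section 3 gives a lower bound for all designs and an upper bound under the sparse Riesz condition. Section 4 gives the minimax rates. Section 5 specializes them to the setting of Wei, Huang, and Li (2011), and Section 6 concludes. Proofs are in the Appendix.

## 2. Basis Expansion and Minimax Risks

Relabel the observations as $(t_l,x_l,y_l)$, $l\le N$, with $x_l\in\mathbb R^p$, and call $\xi=\{(t_l,x_l)\}$ the design. For $f=(f_1,\dots,f_p)'$, put $(Xf)_l=x_l'f(t_l)$ and $\|f\|_2^2=\sum_k\int_0^1f_k^2$. Vector norms are written $|\cdot|_r$, and $\|v\|_N^2=|v|_2^2/N$.

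Fix an integer $\alpha\ge1$. Let

$$\mathcal H=\{f\in C^\alpha[0,1]:\|f\|_\infty\le1,\ \|f^{(\alpha)}\|_\infty\le1\},$$

and let $\mathcal B$ consist of the $\beta\in\mathcal H^p$ that satisfy (1.2). Throughout, $p\ge8N$, $q\ge1$, and $0<\eta\le p$.

The conditional minimax risk is

$$R(\xi)=\inf\Big\{r>0:\ \sup_{\beta\in\mathcal B}P_\beta\big(\|\tilde\beta-\beta\|_2^2>r\mid\xi\big)\le\tfrac14\ \text{ for some estimator }\tilde\beta\Big\}.$$

A theorem whose only design assumptions concern the realized design gives a bound on $R(\xi)$. For a random design, the unconditional risk $\bar R$ is defined in the same way without conditioning.

Let $G$ be the space of splines of degree $\alpha+1$ on $d$ equal knot intervals. The group Lasso (Yuan and Lin (2006)) is any

$$\hat\beta\in\arg\min_{g\in G^p}\ \frac12\|Y-Xg\|_N^2+\lambda\sum_{k=1}^p\|g_k\|_2. \tag{2.1}$$

Up to the scaling of $\lambda$, this is the estimator of Wei, Huang, and Li (2011). Write $\hat q=\#\{k:\hat\beta_k\ne0\}$.

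Let $m\le N$ bound the number of distinct times, and set

$$\psi^2=N^{-2\alpha/(2\alpha+1)}+m^{-2\alpha}+\frac{\log p}{N},\qquad d=\lceil c_0\psi^{-1/\alpha}\rceil,$$

where $c_0\le1/2$ is a small constant depending on $\alpha$. The cost of the small coefficients is expressed through

$$D(u)=\min\big\{u^{-1/\alpha},\,(m/u^2)^{1/(2\alpha+1)}\big\},\qquad D=D(\eta/p),$$

$$\Delta=\frac{\eta^2D}{N},\qquad \Gamma=\eta^2\max\Big\{1,\frac Dm\Big\}. \tag{2.2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and on the constants $c_*,c^*,M,\sigma$ below.

## 3. Theoretical Results

The upper bounds use the following conditions.

(A1) $c_*\|g\|_2^2\le\|Xg\|_N^2\le c^*\|g\|_2^2$ for every $g\in G^p$ with at most $q^*$ nonzero components.

(A2) $|x_{lk}|\le M$ for all $l$ and $k$.

(A3) The error vector is independent of the design, and $E\exp(v'\epsilon)\le\exp(\sigma^2|v|_2^2/2)$ for all $v\in\mathbb R^N$.

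(A4) The times are nonrandom and take at most $m$ values. For each interval $I\subset[0,1]$, the number $N(I)$ of observations in $I$ satisfies $\big|N(I)/N-|I|\big|\le2/m$.

Condition (A1) is the sparse Riesz condition. Condition (A3) allows arbitrary dependence within subjects when subjects are independent, the $n_i$ are bounded, and the errors are centered and uniformly sub-Gaussian. Condition (A4) holds if one time is chosen in each of $m$ equal strata and is used $N/m$ times. It also holds for $t_l=\lceil ml/N\rceil/m$. Thus it covers both common and staggered schedules.

### 3.1. A lower bound for every design

Say that variable $j$ is *aliased at level* $\theta\in(0,1]$ if some $\beta\in\mathcal H^p$ satisfies

$$\sum_{k=1}^p\|\beta_k\|_2\le\eta,\qquad\max_k\|\beta_k\|_\infty\le\frac{4\theta N}{p},\qquad x_l'\beta(t_l)=\theta x_{lj}\ \text{ for all }l. \tag{3.1}$$

Let $e_j$ be the $j$th unit vector. Then $\beta$ and the constant function $\theta e_j$ both belong to $\mathcal B$, produce the same data, and are at least $\theta/2$ apart. Hence $R(\xi)\ge\theta^2/16$, whatever the error distribution. The first theorem needs none of (A1)–(A4).

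**Theorem 1.** *There is a constant $c>0$, depending only on $\alpha$, with the following properties.*

(i) *For every design, at least half of the variables are aliased at level*
$$\theta=c\min\Big\{1,\ \big(p\,\eta^{2\alpha}/N^{\alpha+1}\big)^{1/(2\alpha+1)}\Big\}.$$

(ii) *If distinct times are at least $(N/p)^{1/\alpha}$ apart, with ties allowed, then (i) holds with $N^{\alpha+1/2}$ in place of $N^{\alpha+1}$.*

Aliasing also rules out variable selection. Let $\beta^{(j)}$ and $\beta^{(k)}$ satisfy (3.1) for two variables $j$ and $k$. Then $(\theta e_j+\beta^{(k)})/2$ and $(\theta e_k+\beta^{(j)})/2$ lie in $\mathcal B$ and produce the same data. When $\eta=o(\theta)$, each has a single important variable, and the two variables differ.

A small amount of randomization does not help. If the design is drawn from a list of $K$ designs, we can apply part (i) to their union. For $\eta\le1$, this bounds $\bar R$ away from zero when $p\ge8(KN)^{\alpha+1}\eta^{-2\alpha}$.

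### 3.2. Estimation error of the group Lasso

**Theorem 2.** *There are constants $C_1$ and $L_0$ such that the following holds for every $\beta\in\mathcal B$, under* (A2) *and* (A3), *when $q^*\ge C_1q$ and $L\ge L_0$.*

(i) *Let the design be fixed and satisfy* (A1) *and* (A4). *Take $\lambda=L(\psi^2+\Gamma/q)^{1/2}$. With probability at least $1-1/p$,*
$$\hat q\le C_1q\qquad\text{and}\qquad\|\hat\beta-\beta\|_2^2\le CL^2(q\psi^2+\Gamma).$$

(ii) *Let the design be random, and suppose that the average of the distributions of $t_1,\dots,t_N$ has a density bounded by $K$. Take $m=N$ and replace $\Gamma$ by $\eta^2$ throughout (i). Then the two bounds fail with probability at most $P\{\text{(A1) fails}\}+1/p+CK/L^2$.*

Thus the group Lasso still selects a model of size $O(q)$, but for a fixed design its penalty is raised to account for $\Gamma$. Theorem 4 shows that this term is necessary for fixed $q$. Part (ii) shows that continuously distributed visit times restore the logarithmic dependence on $p$, in the unconditional sense.

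## 4. Minimax Rates for Random Covariates

We add one condition.

(A5) The vectors $x_l$ whose times lie in any one interval of length $2/d$ are independent.

For independent subjects, this allows time-invariant covariates when each subject's visits are more than $2/d$ apart. It also allows covariates that are drawn afresh at each visit. Put $s=q+\lceil\eta/\psi\rceil$, so that $s\psi^2\asymp q\psi^2+\eta\psi$.

**Theorem 3.** *Assume* (A4) *and* (A5). *Let each $x_l$ be uniform on $\{-1,1\}^p$, and let the errors be i.i.d. $N(0,\sigma^2)$, independent of the design, with $\sigma>0$ fixed. Suppose that, for a sufficiently small constant $c_1$,*

$$\psi\le c_1,\qquad N\le c_1p,\qquad sd\log p\le c_1N. \tag{4.1}$$

(i) *With probability at least $1-C/p$ over the design,*
$$c\{q\psi^2+\eta\psi+\min(1,\Delta)\}\ \le\ R(\xi)\ \le\ C\{q\psi^2+\eta\psi+\Delta\}.$$

(ii) $\bar R\asymp q\psi^2+\eta\psi$.

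(iii) *If $p\le\eta m^\alpha$, then (i) and (ii) remain true when $\|\beta_k\|_2$ is replaced by $\|\beta_k\|_\infty$ in* (1.2).

*The upper bounds need only* (A3) *for the errors. They are attained by* (2.1), *with $\lambda=L(\psi^2+\Delta/s)^{1/2}$ in (i) and $\lambda=L\psi$ in (ii), for a large constant $L$.*

The bounds in (i) match whenever $\Delta\le1$. Written out, the new term is

$$\Delta=\min\Big\{\frac{\eta^{2-1/\alpha}\,p^{1/\alpha}}{N},\ \frac{(m\,p^2\eta^{4\alpha})^{1/(2\alpha+1)}}{N}\Big\}.$$

The design is ancillary, yet conditioning on it changes the rate and can destroy consistency. Brown (1990) found a related conflict for admissibility in linear regression.

Part (iii) shows that the barrier is not merely an effect of narrow spikes that the $L_2$ norm overlooks. For example, take $\alpha=2$, $m=N$, $q=\eta=1$, and $N^{6/5}\le p\le N^2$. With either norm in (1.2), $R(\xi)\asymp\sqrt p/N$ with high probability, whereas $\bar R\asymp N^{-2/5}$.

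Since $\Delta$ is nondecreasing in $m$, shared visit times reduce aliasing for these covariates. Letting $m$ grow slowly shows that the threshold in Theorem 1(ii) is sharp.

**Corollary 1.** *Let $q$ be fixed, $\eta\le1$, $N=o(p)$, and $\log p=o(N)$, and assume* (A3). *Consider designs with $|x_{lk}|\le1$ whose distinct times are at least $(N/p)^{1/\alpha}$ apart. Some sequence of such designs has $R(\xi)\to0$ if and only if $p=o(N^{\alpha+1/2}\eta^{-2\alpha})$.*

The coefficients that produce $\Delta$ depend on the realized covariates. Under slight correlation, unfavorable coefficients can be chosen from the schedule alone. Let each $x_l$ be distributed as

$$z\,(1,\zeta_2,\dots,\zeta_p)', \tag{4.2}$$

where $z,\zeta_2,\dots,\zeta_p$ are independent signs with $Ez=0$ and $E\zeta_k=\varrho$.

**Theorem 4.** *Fix $q$ and a sufficiently small $\varrho>0$, and let constants depend on both. Assume* (A4), (A5), (4.2), *errors as in Theorem 3, $\psi\le c_1$, and $N\le c_1p$, with $c_1$ sufficiently small. Then* (A1) *holds with $q^*\ge C_1q$, with probability at least $1-1/p$, and*

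$$c\{\psi^2+\min(1,\Gamma)\}\le\bar R\le C(\psi^2+\Gamma).$$

*The upper bound is attained by the estimator in Theorem 2(i).*

## 5. The Case of Two Derivatives

Wei, Huang, and Li (2011) take $\eta$ to be at most the spline approximation error. With two derivatives and $d\asymp N^{1/5}$, that error can be of order $N^{-2/5}$. Accordingly, let $\alpha=2$, $\eta\asymp N^{-2/5}$, and $N^{1/5}\le m\le N$, with $q$ fixed, $N=o(p)$, and $\log p=o(N)$. Then (4.1) holds for large $N$, and substitution in Theorems 3 and 4 gives Table 1.

**Table 1.** Necessary and sufficient conditions on $p$.

| Covariates and risk | Risk is $O(N^{-4/5})$ | Risk tends to zero |
|---|---|---|
| Independent signs, $\bar R$ | $\log p=O(N^{1/5})$ | throughout the range |
| Independent signs, $R(\xi)$ | $p=O(N^{21/10}m^{-1/2})$ | $p=o(N^{41/10}m^{-1/2})$ |
| Correlated signs, $\bar R$ | $p=O(m^2N^{-2/5})$ | $p=o(m^2N^{8/5})$ |

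When $m=N$, the last two rows both give the thresholds $N^{8/5}$ and $N^{18/5}$. By Corollary 1, the best separated design tolerates exactly $p=o(N^{41/10})$. By Theorem 1(i), no fixed design tolerates $p\ge N^{23/5}$.

It follows that Corollary 2 of Wei, Huang, and Li (2011) needs a further assumption when $\eta>0$ and the design is fixed. Take $n_i=1$, $m=N$, $p=N^5$, and a sign design satisfying (A1), which exists by Lemma A.5. Put $\eta=(4\pi d)^{-2}/2$. Theorem 1 gives two indistinguishable coefficient vectors a constant distance apart. In both, add $(4\pi d)^{-2}\cos(4\pi dt)$ to the coefficient of one further variable.

This function alternates between its extreme values at five points of each knot interval. Its uniform distance from the cubic splines is therefore $2\eta$. By the second bound in (3.1), the approximation error is between $\eta$ and $C\eta$ in both models. Both models thus meet the hypotheses of that corollary with a common penalty level, but no estimator is consistent for both.

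The step affected in their proof bounds a sum of $p$ approximation errors by a constant multiple of the largest one. Theorem 2 supplies a replacement under (A3). The example says nothing against their results for exactly sparse models.

## 6. Concluding Remarks

Many small coefficient functions can oscillate quickly while each remains smooth, and together they can imitate an important variable at all observed times. This makes approximate sparsity more costly in (1.1) than in linear regression. Randomizing the visit times removes the polynomial cost from the unconditional risk, but Theorem 1 still applies to every realized design.

Two questions remain open. For arbitrarily clustered times, Theorem 1(i) and Corollary 1 leave a factor $\sqrt N$ in the threshold for $p$. Also, our tuning uses $\alpha$, $q$, and $\eta$, and we have not studied adaptation to them.

## Appendix: Proofs

Let $X_{I,S}$ be the matrix $(x_{lk})$ with $t_l\in I$ and $k\in S$, and omit $S$ when all columns are kept. Matrix norms are operator norms. The vector $f_S$ agrees with $f$ on $S$ and is zero elsewhere. For a scalar function, $\|f\|_N^2=N^{-1}\sum_lf(t_l)^2$. An interval is *occupied* if it contains some $t_l$.

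Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\sum_{w\in\mathbb Z}\phi(t-w)=1$. Then $\phi(0)=1$ and $\int\phi=1$. For $h>0$, put $\phi_w(t)=\phi(t/h-w)$ and $I_w=((w-1)h,(w+1)h)$. Each time lies in at most two of these windows.

Write $\mu_J=\min(m,J)$. The function $J\mapsto\mu_JJ^{-2\alpha-1}$ is decreasing and equals $u^2$ at $J=D(u)$. Hence

$$\mu_JJ^{-2\alpha}\le Ju^2\quad\text{for }J\ge D(u),\text{ with equality at }J=D(u). \tag{A.1}$$

For each $f\in\mathcal H$ there is $g\in G$ with $\|f-g\|_\infty\le Cd^{-\alpha}$ (Schumaker (1981), Theorem 6.27). We call $g$ the spline approximation of $f$. The choice of $d$ gives $d^{-2\alpha}+(d+\log p)/N\le C\psi^2$.

The first lemma adapts the reweighting of leverage scores in Cohen et al. (2015) to several matrices at once.

**Lemma A.1.** *Let the matrices $Z_w$ have $p$ columns each and at most $2N$ rows in total, and put $\tau=4N/p$. For at least $p/2$ indices $j$, there are $b_w\in\mathbb R^p$ with*

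$$Z_wb_w=Z_we_j\ \text{ for all }w,\qquad\sum_w|b_w|_2^2\le\tau,\qquad\max_k\sum_w|b_{wk}|\le\tau.$$

**Proof of Lemma A.1.** Let $z_{wk}$ be the columns of $Z_w$. For $\varepsilon>0$ and $\pi\in(0,1]^p$, put

$$A_w=\varepsilon I+\sum_k\pi_kz_{wk}z_{wk}',\qquad\ell_k=\sum_wz_{wk}'A_w^{-1}z_{wk}.$$

Choose $\pi$ to minimize $\sum_w\log\det A_w-\tau\sum_k\log\pi_k$. A minimizer exists because the first sum is bounded below. The $k$th partial derivative is $\ell_k-\tau/\pi_k$, so $\pi_k\ell_k\le\tau$, with equality if $\pi_k<1$. Also,

$$\sum_k\pi_k\ell_k=\sum_w\operatorname{tr}(I-\varepsilon A_w^{-1})\le2N.$$

Thus $\pi_j=1$, and hence $\ell_j\le\tau$, for at least $p/2$ indices $j$.

For such a $j$, set $b_{wk}=\pi_kz_{wk}'A_w^{-1}z_{wj}$. The Cauchy–Schwarz inequality gives $\sum_w|b_{wk}|\le\pi_k(\ell_k\ell_j)^{1/2}\le\tau$. Since $\pi_k^2\le\pi_k$,

$$\sum_w|b_w|_2^2\le\sum_wz_{wj}'A_w^{-1}(A_w-\varepsilon I)A_w^{-1}z_{wj}\le\tau.$$

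Finally, $z_{wj}-Z_wb_w=\varepsilon A_w^{-1}z_{wj}$ has squared norm at most $\varepsilon\tau$. Let $\varepsilon\to0$ along a sequence on which $\{j:\pi_j=1\}$ is constant and the bounded vectors $b_w$ converge. ∎

**Lemma A.2.** *Suppose that vectors $b_w$, indexed by the occupied windows, satisfy $X_{I_w}b_w=X_{I_w}e_j$, $\sum_w|b_w|_2^2\le CN/p$, and $\max_w|b_w|_\infty\le B\le4N/p$. Then variable $j$ is aliased at level*

$$\theta=c\min\{1,\ \eta/\sqrt{Nh},\ h^\alpha/B\}.$$

**Proof of Lemma A.2.** Take $\beta=\theta\sum_wb_w\phi_w$. If $\phi_w(t_l)\ne0$, then $x_l'b_w=x_{lj}$. Hence $x_l'\beta(t_l)=\theta x_{lj}$. Next, $\|\beta_k\|_\infty\le\theta B$ and $\|\beta_k^{(\alpha)}\|_\infty\le C\theta Bh^{-\alpha}\le1$. Jensen's inequality gives $\|\beta_k\|_2^2\le\theta^2h\sum_wb_{wk}^2$, and so

$$\sum_k\|\beta_k\|_2\le\theta\Big(ph\sum_w|b_w|_2^2\Big)^{1/2}\le C\theta\sqrt{Nh}\le\eta.\qquad∎$$

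**Proof of Theorem 1.** For (i), take $h=(N\eta^2/p^2)^{1/(2\alpha+1)}$. Apply Lemma A.1 with $Z_w=X_{I_w}$, and then Lemma A.2 with $B=4N/p$. Both $\eta/\sqrt{Nh}$ and $ph^\alpha/N$ equal $(p\eta^{2\alpha}/N^{\alpha+1})^{1/(2\alpha+1)}$.

For (ii), each covariate receives its own bump width. Let $T_w$ be the distinct times, and apply Lemma A.1 with $Z_w$ formed from the observations at $T_w$. Put $B_k=(\sum_wb_{wk}^2)^{1/2}$, so that $B_k\le\tau$ and $\sum_kB_k^2\le\tau$. Define

$$h_k=(\theta B_k\|\phi^{(\alpha)}\|_\infty)^{1/\alpha},\qquad\beta_k(t)=\theta\sum_wb_{wk}\,\phi\Big(\frac{t-T_w}{h_k}\Big),$$

with $\beta_k=0$ if $B_k=0$. For small $c$ we have $h_k\le(N/p)^{1/\alpha}/2$, so the bumps forming $\beta_k$ are disjoint. Consequently $\beta(T_w)=\theta b_w$, $\|\beta_k\|_\infty\le\theta\tau$, and $\|\beta_k^{(\alpha)}\|_\infty\le1$.

With $\gamma=1+1/(2\alpha)\le2$, Hölder's inequality gives

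$$\sum_k\|\beta_k\|_2\le\sum_k\theta B_kh_k^{1/2}\le C\theta^\gamma\sum_kB_k^\gamma\le Cp\Big(\frac{\theta\sqrt N}{p}\Big)^\gamma=C\Big(\frac{\theta^{2\alpha+1}N^{\alpha+1/2}}{p}\Big)^{1/(2\alpha)}.$$

For the stated $\theta$, this is at most $\eta$. ∎

For an interval $I$ of length $h$, put $a_I(f)=\sup_I|f|+h\sup_I|f'|$.

**Lemma A.3.** *For continuously differentiable $f_1,\dots,f_p$,*

$$\sum_{t_l\in I}(Xf_S)_l^2\le4\|X_{I,S}\|^2\sum_{k\in S}a_I(f_k)^2. \tag{A.2}$$

*For $f\in\mathcal H$ and a polynomial $P$ of degree at most $\alpha+1$,*

$$a_I(f-P)^2\le C\Big\{h^{-1}\int_I(f-P)^2+h^{2\alpha}\Big\}. \tag{A.3}$$

*Under* (A4), *if $[0,1]$ is partitioned into $J$ equal cells, then each cell has $N(I)\le3N/\mu_J$, and every $f\in\mathcal H$ satisfies*

$$\frac{\mu_J}{3}\|f\|_N^2\le\sum_{I\ \mathrm{occupied}}a_I(f)^2\le C\big(J\|f\|_2^2+\mu_JJ^{-2\alpha}\big). \tag{A.4}$$

**Proof of Lemma A.3.** Let $t_0$ be the left endpoint of $I$, and let $E_u$ be diagonal with entries $1\{u\le t_l\}$. Regard $f_S$ as a vector in $\mathbb R^S$. The vector on the left of (A.2) is

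$$X_{I,S}f_S(t_0)+\int_IE_uX_{I,S}\,\frac{df_S}{du}\,du.$$

The triangle inequality gives (A.2).

For (A.3), write $f=T+r$, where $T$ is the Taylor polynomial of degree $\alpha-1$ at $t_0$. Then $a_I(r)\le2h^\alpha$. Equivalence of norms on polynomials of bounded degree gives $a_I(T-P)^2\le Ch^{-1}\int_I(T-P)^2$, and (A.3) follows.

Under (A4), $N(I)\le N(1/J+2/m)\le3N/\mu_J$, and at most $\mu_J$ cells are occupied. Summing (A.3) with $P=0$ gives (A.4). ∎

The next lemma is a standard oracle inequality. Its proof uses the block decomposition of Candès, Romberg, and Tao (2006), and bounds the model size in the manner of Zhang and Huang (2008).

**Lemma A.4.** *Assume* (A1) *and* (A3). *Suppose that $g\in G^p$ has at most $s\ge1$ nonzero components, $q^*\ge C_1s$, $\lambda\ge C\psi$, and $\|X(\beta-g)\|_N^2\le s\lambda^2$. Given the design, with probability at least $1-1/p$, we have $\|\hat\beta-g\|_2^2\le Cs\lambda^2$ and $\hat q\le C_1s$.*

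**Proof of Lemma A.4.** Define $X_k^*v\in G$ by $\int(X_k^*v)f=N^{-1}\sum_lv_lx_{lk}f(t_l)$ for $f\in G$. For $\|f\|_2=1$, the variable $\int(X_k^*\epsilon)f$ is sub-Gaussian with variance proxy $c^*\sigma^2/N$. The unit sphere of $G$ has a $1/2$-net with at most $5^{d+\alpha+1}$ points. A union bound gives $\max_k\|X_k^*\epsilon\|_2\le\lambda/2$ with probability at least $1-1/p$. We work on this event.

Put $\delta=\hat\beta-g$, $v=X(\beta-g)$, $W=\sum_k\|\delta_k\|_2$, and $z=\|\delta\|_2/(\sqrt s\lambda)$. The optimality conditions for (2.1) imply

$$\|X\delta\|_N^2\le N^{-1}(v+\epsilon)'X\delta+\lambda\sum_k(\|g_k\|_2-\|\hat\beta_k\|_2).$$

The first term on the right is at most $(\|v\|_N^2+\|X\delta\|_N^2+\lambda W)/2$. The second is at most $\lambda(2\sqrt s\|\delta\|_2-W)$. Therefore

$$\|X\delta\|_N^2+\lambda W\le s\lambda^2(1+4z).$$

Sort the components of $\delta$ by decreasing norm and split them into blocks of size $q^*$. The norms of the blocks after the first sum to at most $W/\sqrt{q^*}$. With $\bar c=c^*/c_*$, condition (A1) then gives

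$$\|\delta\|_2\le c_*^{-1/2}\|X\delta\|_N+(1+\sqrt{\bar c})W/\sqrt{q^*}.$$

If $C_1\ge64(1+\sqrt{\bar c})^2$, it follows that $z\le c_*^{-1/2}(1+4z)^{1/2}+(1+4z)/8$. Hence $z\le C$ and $\|v-X\delta\|_N^2\le Cs\lambda^2$, with $C$ independent of $C_1$.

Each selected $k$ has $\|X_k^*(v+\epsilon-X\delta)\|_2=\lambda$, so $\|X_k^*(v-X\delta)\|_2\ge\lambda/2$. By (A1), any set $S$ of at most $q^*$ selected variables satisfies $|S|\lambda^2/4\le c^*Cs\lambda^2$. Choose $C_1>4c^*C$. Then $|S|=q^*$ is impossible, and so $\hat q\le C_1s$. ∎

**Proof of Theorem 2.** Take $A$ as in (1.2). Let $g_k$ be the spline approximation of $\beta_k$ for $k\in A$, and zero otherwise. Then $\|g-\beta\|_2^2\le Cq\psi^2+\eta^2$.

For a knot interval $I$, let $f\in G$ be the sum of the B-splines that do not vanish identically on $I$. Then $f=1$ on $I$ and $\|f\|_2^2\le C/d$. Applying (A1) to $vf$, with $v\in\mathbb R^p$ supported on $A$, gives $\|X_{I,A}\|^2\le CN/d$. By (A.2) and (A.3),

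$$\|X(\beta_A-g)\|_N^2\le Cqd^{-2\alpha}\le Cq\psi^2. \tag{A.5}$$

For (i), use (A.1) and (A.4) with $J=\lceil D\rceil\le2D$ to obtain

$$\|X\beta_{A^c}\|_N\le M\sum_{k\notin A}\|\beta_k\|_N\le C\Big(\frac J{\mu_J}\Big)^{1/2}\sum_{k\notin A}\Big(\|\beta_k\|_2+\frac\eta p\Big)\le C\Gamma^{1/2}.$$

For (ii), Minkowski's inequality gives $E\|X\beta_{A^c}\|_N^2\le M^2K\eta^2$. Thus $\|X\beta_{A^c}\|_N\le L\eta/2$ except with probability $4M^2K/L^2$. In both cases Lemma A.4 applies with $s=q$. ∎

When $\psi\le c_1$ and $c_1$ is small, $N$ is large, $d\le\psi^{-1/\alpha}\le m$, and $d\le2c_0m$. In particular,

$$D(u)\ge d\qquad\text{for }u\le\psi. \tag{A.6}$$

**Lemma A.5.** *Assume* (A4), (A5), *$\psi\le c_1$, and $N\le c_1p$.*

(i) *Suppose that for every $q^*$-sparse unit vector $v$, each $x_l'v$ has second moment in $[1/2,2]$ and sub-Gaussian norm at most $C$. If $q^*d\log p\le cN$, then* (A1) *holds with $c_*=1/8$ and $c^*=9/2$, with probability at least $1-1/p$.*

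(ii) *If each $x_l$ is uniform on $\{-1,1\}^p$, then with probability at least $1-C/p$,*

$$\|X_{I,S}\|^2\le C\{N(I)+|S|\log(ep/|S|)\}, \tag{A.7}$$

$$|X_I'v|_1\ge cp|v|_2, \tag{A.8}$$

*for all intervals $I$ of length at most $2/d$, all nonempty $S$, and all $v$.*

**Proof of Lemma A.5.** For (i), fix a knot interval $I$ and a set $S$ of size $q^*$. Let $g\ne0$ be a vector of polynomials of degree at most $\alpha+1$, supported on $S$, and put $F(t)=|g(t)|_2^2$. Since $F$ is a nonnegative polynomial of bounded degree, $a_I(F)\le Cd\int_IF$. Integration by parts and (A4) give

$$\Big|\frac1N\sum_{t_l\in I}F(t_l)-\int_IF\Big|\le\frac2m\,a_I(F)\le\frac12\int_IF,$$

where the last inequality determines $c_0$.

Thus $Q(g)=\sum_{t_l\in I}(Xg)_l^2$ has mean between $(N/4)\int_IF$ and $3N\int_IF$. Its terms are independent, with subexponential norms at most $CF(t_l)$. By Bernstein's inequality, $|Q-EQ|\le EQ/4$ except with probability $2e^{-cN/d}$.

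Apply this on a $1/4$-net of $\{g:EQ(g)=1\}$ with at most $9^{(\alpha+2)q^*}$ points. Since $Q-EQ$ is a quadratic form, we get $|Q-EQ|\le EQ/2$ for all $g$. Take a union bound over the at most $dp^{q^*}$ pairs $(I,S)$, and sum over $I$.

For (ii), the intervals determine at most $N^2$ nonempty sets of rows. An $a\times b$ matrix of independent symmetric signs has norm at most $C(\sqrt a+\sqrt b+u)$, except with probability $2e^{-u^2}$ (Vershynin (2018), Theorem 4.4.5). Take $u^2=5|S|\log(ep/|S|)$. A union bound, using $N\le p$, gives (A.7).

Inequality (A.8) is of the type introduced by Kashin (1977). For a unit vector $v$, the entries of $X_I'v$ are independent, with second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, each has modulus at least $1/2$ with probability at least $3/16$. Hoeffding's inequality gives $|X_I'v|_1\ge p/16$ except with probability $e^{-p/128}$. On the event (A.7), the map $v\mapsto|X_I'v|_1$ is $Cp$-Lipschitz. A net with at most $e^{CN}$ points therefore gives (A.8) with $c=1/32$. The additional failure probability is at most $N^2e^{CN-p/128}\le1/p$. ∎

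**Lemma A.6.** *Let the times be fixed and take at most $m$ values. Let the covariates be signs, fixed or random, and let the errors be as in Theorem 3. Suppose that $\psi\le c_1$ and $N\le c_1p$. For any integer $1\le r\le\min(N,q+\eta/\psi)$, the minimax risk, conditional or unconditional, is at least $cr\psi^2$. This also holds with sup norms in* (1.2).

**Proof of Lemma A.6.** Any $\beta\in\mathcal H^p$ with at most $r$ nonzero components, each bounded by $\psi$, belongs to either version of $\mathcal B$. On a cell of length $1/J$ and center $t_0$, use the bump $aJ^{-\alpha}\phi(2J(t-t_0))$, where $a$ is a small constant.

First take $J=2m$. At least $m$ cells have unoccupied interiors. Placing bumps on these cells in $r$ components gives a vector indistinguishable from zero. The risk is therefore at least $crm^{-2\alpha}$.

Next we use two families $\mathcal F$. The Varshamov–Gilbert bound provides $2^{b/8}$ binary words of length $b\ge8$ at mutual distance at least $b/8$ (Tsybakov (2009), Lemma 2.9). With $J=\lceil N^{1/(2\alpha+1)}\rceil$ and $b=rJ$, let these words switch the bumps in $r$ components on and off. Then $\log|\mathcal F|\ge crJ$, and squared distances are at least $ca^2rJ^{-2\alpha}$.

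For $r\le p/4$, there are also $\exp\{cr\log(p/r)\}$ subsets of $\{1,\dots,p\}$ of size $r$ whose symmetric differences have size at least $r/2$ (Massart (2007), Lemma 4.10). For the second family, give the variables in each subset the constant coefficient $a\{\log(p/r)/N\}^{1/2}$.

In both families, $|\mathcal F|\ge16$ and $N\sum_k\|\beta_k\|_\infty^2\le Ca^2\log|\mathcal F|$. Multiply the $k$th component of every member by a sign $\omega_k$. This preserves distances, and the average of $\|X\beta\|_N^2$ over $\omega$ is $\sum_k\|\beta_k\|_N^2$. So for some $\omega$, the mean Kullback–Leibler divergence from the model $\beta=0$ is at most $(\log|\mathcal F|)/4$, provided $a$ is small. In the unconditional case, choose $\omega$ after taking expectations over the design.

By Fano's inequality, every rule for identifying the member of $\mathcal F$ has average error probability at least $1/2$. This gives the lower bounds $crN^{-2\alpha/(2\alpha+1)}$ and $cr\log(p/r)/N$. Since $\log r\le CN^{1/(2\alpha+1)}$, the three bounds prove the lemma. ∎

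**Proof of Theorem 3.** Let $\mathcal E$ be the event on which both parts of Lemma A.5 hold, with $q^*=\lceil C_1s\rceil$. By (4.1), $P(\mathcal E)\ge1-C/p$.

*Lower bounds.* Lemma A.6 with $r=q+\lfloor\eta/\psi\rfloor\ge s/2$ gives the bound $cs\psi^2$ for both risks.

For the remaining term, work on $\mathcal E$ and take $h=1/D$. Since $\eta/p\le s\psi/p\le\psi$, (A.6) shows that the windows $I_w$ have length at most $2/d$. The convex set $X_{I_w}[-1,1]^p$ has support function $v\mapsto|X_{I_w}'v|_1$. By (A.8), it contains the Euclidean ball of radius $cp$. Hence there is $b_w$ with

$$X_{I_w}b_w=X_{I_w}e_1,\qquad|b_w|_\infty\le CN(I_w)^{1/2}/p.$$

It follows that $\sum_w|b_w|_2^2\le CN/p$. By (A4), $N(I_w)\le4N/\mu_D$, so Lemma A.2 applies with $B=C(N/\mu_D)^{1/2}/p\le4N/p$. The equality in (A.1) gives

$$\frac{\eta^2}{Nh}=\Delta,\qquad\frac{h^{2\alpha}}{B^2}=\frac{cp^2\mu_DD^{-2\alpha}}{N}=c\Delta.$$

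Therefore $R(\xi)\ge c\min(1,\Delta)$.

*Conditional upper bound.* Work on $\mathcal E$ and take any $\beta\in\mathcal B$. Rank the components outside $A$ by decreasing norm, so that the component of rank $r$ has norm at most $\eta/r$. Put $s_0=\lceil\eta/\psi\rceil$, and let $S$ consist of $A$ and the ranks below $s_0$. Let $g$ be the spline approximation of $\beta_S$, with zero components outside $S$. As in (A.5),

$$\|X(\beta_S-g)\|_N^2\le Cs\psi^2,\qquad\|\beta-g\|_2^2\le Cs\psi^2+\eta\psi\le Cs\psi^2.$$

For each $i\ge0$ with $r=2^is_0\le p$, let $S_i$ contain the ranks in $[r,2r)$. It has at most $r$ members, each of norm at most $u=\eta/r\le2^{-i}\psi$. We treat this block at its own resolution $J=\lceil D(u)\rceil$, which lies in $[d,2D(u)]$ by (A.6). By (A.1) and (A.4),

$$\sum_{I\ \mathrm{occupied}}a_I(\beta_k)^2\le CJu^2\qquad\text{for }k\in S_i.$$

Combining this with (A.2) and (A.7) gives

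$$\|X\beta_{S_i}\|_N^2\le C\,\frac{rJu^2}{\mu_J}+C\,\frac{\eta^2J}{N}\log\frac{ep}r. \tag{A.9}$$

Put $\kappa=2/(2\alpha+1)<1$. Since $m^{-\alpha}\le\psi$, we have $J/\mu_J=\max(1,J/m)\le2(\psi/u)^\kappa$. Thus

$$\frac{rJu^2}{\mu_J}\le2r\psi^2\Big(\frac u\psi\Big)^{2-\kappa}\le2s_0\psi^2\,2^{-i(1-\kappa)}. \tag{A.10}$$

Since $1/\alpha\ge\kappa$, we also have $D(\eta/r)\le(r/p)^\kappa D$. The second term in (A.9) is therefore at most $C\Delta(r/p)^\kappa\log(ep/r)$.

The first bound decays geometrically as $r$ rises from $s_0$. The second decays geometrically, up to the logarithm, as $r$ falls from $p$. Summing their square roots over the blocks yields

$$\|X\beta_{S^c}\|_N\le C(\sqrt s\,\psi+\sqrt\Delta).$$

Lemma A.4 now gives the upper bound in (i).

*Unconditional upper bound.* For fixed $\beta$, the identity $Ex_lx_l'=I$, together with (A.4) and (A.10), gives

$$E\|X\beta_{S^c}\|_N^2=\sum_i\sum_{k\in S_i}\|\beta_k\|_N^2\le Cs\psi^2.$$

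By Markov's inequality, Lemma A.4 applies with $\lambda=L\psi$ outside an event of probability $C/p+C/L^2$. For large $L$ the total failure probability is at most $1/4$. This proves (ii).

*Sup norms.* The sup-norm class is contained in $\mathcal B$, so the upper bounds persist, and Lemma A.6 covers it. If $p\le\eta m^\alpha$, then $\mu_D=D$. The aliasing vector constructed above then satisfies

$$\sum_k\|\beta_k\|_\infty\le p\theta B=C\theta(N/D)^{1/2}\le\eta$$

after the constant in $\theta$ is reduced. This proves (iii). ∎

**Proof of Corollary 1.** Necessity follows from Theorem 1(ii). For sufficiency, take $t_l=\lceil ml/N\rceil/m$ and independent symmetric signs as covariates. Let $m\to\infty$ so slowly that

$$m^\alpha\le p/N,\qquad m^{\alpha+1}\log p=o(N),\qquad mp^2\eta^{4\alpha}=o(N^{2\alpha+1}).$$

The first relation gives the required separation. The second gives (4.1), because $s\le q+1+m^\alpha$ and $d\le m$. The third gives $\Delta\to0$. Since $\psi\to0$, Theorem 3(i) provides the required designs. ∎

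**Proof of Theorem 4.** Let $q^*=\lceil C_1q\rceil$, with $C_1$ computed for $c_*=1/8$ and $c^*=9/2$, and suppose that $\varrho\le1/(2\sqrt{q^*})$. For a $q^*$-sparse unit vector $v$,

$$E(x_l'v)^2=\Big(v_1+\varrho\sum_{k\ge2}v_k\Big)^2+(1-\varrho^2)\sum_{k\ge2}v_k^2\in[1/2,2],$$

because $(\varrho\sum_{k\ge2}v_k)^2\le\sum_{k\ge2}v_k^2/4$. Hoeffding's inequality bounds the sub-Gaussian norm of $x_l'v$. Also $d\log p/N\le\psi^{2-1/\alpha}\le c_1$. Lemma A.5(i) gives (A1), and Theorem 2(i) gives the upper bound. Lemma A.6 gives $\bar R\ge c\psi^2$.

For the remaining term, take $h=1/D$ and $f=a\sum_w\phi_w$, summed over the at most $2m$ occupied windows, with $0<a\le cD^{-\alpha}$. Then $f\in\mathcal H$ and $f(t_l)=a$ for all $l$. By (A.1),

$$\|f\|_2^2\le a^2\min(1,2m/D)\le(\eta/p)^2.$$

Put $\theta=a(p-1)\varrho$, and choose $a$ as large as possible subject also to $\theta\le1$. By (A.1), $p^2D^{-2\alpha}=\Gamma$, so $\theta^2\ge c\min(1,\varrho^2\Gamma)$.

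The vectors $(0,f,\dots,f)'$ and $\theta e_1$ belong to $\mathcal B$, do not depend on the covariates, and are at least $\theta$ apart. The Kullback–Leibler divergence between the two joint distributions of design and response is

$$\frac{N}{2\sigma^2}\,E\Big\{a\sum_{k\ge2}(\zeta_k-\varrho)\Big\}^2\le\frac{N\theta^2}{2\sigma^2\varrho^2(p-1)}\le\frac18$$

for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/4$. So no estimator can have error below $\theta/2$ with probability at least $3/4$ under both. Hence $\bar R\ge\theta^2/4$. ∎
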